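# ON THE LEAST FAVORABLE DESIGN FOR A SPARSE NORMAL MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

Johnstone (1994) expanded the minimax risk for a nonnegative vector observed in Gaussian white noise, when a fraction $\varepsilon\to0$ of its entries is nonzero. The risk per nonzero entry is $\lambda^2-2\lambda a+O(\lambda/a)$, where $\lambda^2=2\log\varepsilon^{-1}$ and $a^2=2\log\lambda$. We ask how much of this expansion remains an upper bound for the prediction risk under an arbitrary design matrix.

For one nonzero entry, three terms survive. Up to $o(\lambda/a)$, no union of $1/\varepsilon$ subspaces of fixed dimension is harder than a regular simplex. For every $k\ge2$ nonzero entries, the second term fails. We construct nearly orthogonal designs with minimax risk at least $k\lambda^2-(k+\sqrt k+o(k))\lambda a$, against $k\lambda^2-(2k+o(k))\lambda a$ for the identity.

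These designs are least favorable to second order, among all designs with columns of length at most 1, when the mean amplitude is at most $\lambda-a/\sqrt k$. This follows from a sharp second-order bound for $l_1$-balls. If $k\to\infty$ and the mean amplitude is at most $\lambda$, the worst design removes exactly half of the second term. Without an amplitude bound, the exact coefficient for $k\ge2$ is left open.

*AMS subject classifications.* Primary 62C20; secondary 62C10, 62B10, 62J05.

*Key words and phrases.* Least favorable design, minimax decision theory, nearly black object, posterior entropy, regular simplex, sparse regression.

**1. Introduction.** A sparse object is often seen only through a linear instrument, and direct observation serves as the standard model for all such problems. When the aim is to estimate the mean of the data, there is a reason to think this model is the hardest one. Correlation between columns of the design appears to help, since mistaking one column for a similar one costs little.

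Is the risk of the direct problem really an upper bound for every design? Rates and leading constants are too coarse to reveal a difference. This paper examines the question at the accuracy of the expansion of Johnstone (1994).

To fix notation, let $Y=\theta+Z$ with $Z\sim N(0,I_n)$, and for $\Theta\subset\mathbb R^n$ put

$$\mathcal R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E|\hat\theta(Y)-\theta|^2. \tag{1}$$

A *design* is an $n\times p$ matrix $X$ whose columns $x_j$ have length at most 1. The number $n$ of rows is unrestricted. Consider

$$\Theta_k(X)=\{X\beta:\ \beta\ge0,\ \#\{j:\beta_j>0\}\le k\}, \tag{2}$$

and let $\Theta_k(X,\tau)$ be the subset obtained by also requiring $\sum\beta_j\le k\tau$. We call $\tau$ a bound on the *mean amplitude*. With $\varepsilon=k/p$, set

$$\lambda=(2\log\varepsilon^{-1})^{1/2},\qquad a=(2\log\lambda)^{1/2}. \tag{3}$$

All limits are taken as $\varepsilon\to0$. We study the largest minimax risk that a design can produce. The problem has several sources.

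*Nearly black objects.* The case $X=I$ is that of Donoho, Johnstone, Hoch and Stern (1992). Johnstone's expansion, together with the usual prior made of independent spikes (see Section A2), gives

$$\mathcal R(\Theta_k(I))=k\,[\lambda^2-2\lambda a+O(\lambda/a)] \tag{4}$$

uniformly in $k$. The second term arises because a spike must stay $a$ standard deviations below the detection limit $\lambda$. Otherwise the noise would expose it too often. This term separates hard from soft thresholding [Guo, Weng and Maleki (2022)].

*Finitely many hypotheses.* If $\Theta$ has $N$ points, exponential weighting has risk at most $4\log N$ [cf. Leung and Barron (2006)]. The identity of Guo, Shamai and Verdú (2005) between information and mean squared error at once improves the bound to $2\log N$. This leaves open whether some configuration can escape the negative terms in (4).

*Sparse regression and aggregation.* The worst-case prediction risk over designs is known up to constants, both for sparse vectors and for $l_1$-balls [Raskutti, Wainwright and Yu (2011), Rigollet and Tsybakov (2011), Verzelen (2012)]. For Gaussian random designs, the leading constant of the estimation risk was found by Su and Candès (2016) and Guo, Ghosh, Weng and Maleki (2024). Ghosh, Guo, Weng and Maleki (2025) give second-order results for those designs when the amplitudes are $o(\lambda)$. We know of no published result that identifies the term of order $\lambda a$ for the worst design.

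Section 2 states the results. Section 3 gives the proofs, with calculations deferred to the Appendix. Section 4 describes what remains open and the origins of the methods.

**2. Main results.** Following Johnstone (1994), equations (7) and (8), define $\mu$ and $b$ by

$$\phi(\mu+b)=\varepsilon\phi(b),\qquad(\mu+b)\phi(b)=2\Phi(b). \tag{5}$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\widetilde\Phi=1-\Phi$. His Theorem 1 concerns the scalar Bayes minimax risk $m(\varepsilon)$ over priors on $[0,\infty)$ with mass at least $1-\varepsilon$ at 0. It implies that $m(\varepsilon)=\varepsilon[\mu^2\Phi(b)+O(a/\lambda)]$. From (5), $\mu^2+2\mu b=\lambda^2$ and $b^2=a^2-\log8\pi+o(1)$. Since $\mu^2\widetilde\Phi(b)\sim2\lambda/a$,

$$\mu^2\Phi(b)=\lambda^2-2\lambda a+(\log8\pi-2+o(1))\,\lambda/a. \tag{6}$$

We number orders of approximation by the terms of (6).

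The first result shows that (5) also solves an extremal problem in which no coordinate system is given.

**THEOREM 1.** *Fix $d\ge0$ and let $\varepsilon=1/N\to0$. Let $\Theta$ range over all unions of $N$ affine subspaces of dimension at most $d$, in Euclidean spaces of any dimension. Then*

$$\sup_\Theta\mathcal R(\Theta)=\mu^2\Phi(b)+o(\lambda/a). \tag{7}$$

*The regular simplex formed by $N$ orthogonal vectors of length $\mu$ attains the supremum to this accuracy.*

The case $d=0$ covers all $N$-point sets. The case $d=1$ shows that for $k=1$ the identity is a least favorable design to third order.

*Two or more spikes.* This conclusion fails at second order as soon as $k=2$.

**THEOREM 2.** *Let $k\ge1$, $k/p\to0$ and $k^{-1/2}\le c\le1$. There are designs $X$ with unit columns and $\max_{i\ne j}|\langle x_i,x_j\rangle|\le a^2/\lambda$ such that, uniformly in $k$ and $c$,*

$$\mathcal R(\Theta_k(X,\lambda-ca))\ge k\,[\lambda^2-(1+c+o(1))\lambda a]. \tag{8}$$

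Take $c=k^{-1/2}$ and compare with (4). For all $k\ge2$, and with no restriction on amplitudes,

$$\sup_X\mathcal R(\Theta_k(X))-\mathcal R(\Theta_k(I))\ge(1-o(1))(k-\sqrt k)\,\lambda a. \tag{9}$$

In the construction, the prior favors supports whose columns partly cancel. Cancellation lowers the energy of $\theta$, but it lowers the evidence for each individual column by twice as large a fraction. The spikes can therefore be made larger without being exposed. Supports of this kind are rare, and the resulting loss of entropy limits the gain.

*A matching upper bound.* Write $\mathcal B(X,L)=\{X\beta:\sum|\beta_j|\le L\}$.

**THEOREM 3.** *Let $k\ge1$, $k/p\to0$ and $\lambda/2\le\tau\le2\lambda$. Uniformly in $k$ and $\tau$,*

$$\sup_X\mathcal R(\mathcal B(X,k\tau))\le k\tau\,[\lambda-a+o(a)]. \tag{10}$$

*If $k\ge\lambda$, the identity attains this bound.*

Thus for these $l_1$-balls the identity is least favorable to second order, in contrast to (9). Since $\Theta_k(X,\tau)\subset\mathcal B(X,k\tau)$, Theorems 2 and 3 combine as follows.

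**COROLLARY.** *If $k/p\to0$ and $k^{-1/2}\le c\le1$, then*

$$\sup_X\mathcal R(\Theta_k(X,\lambda-ca))=k\,[\lambda^2-(1+c+o(1))\lambda a]. \tag{11}$$

*If also $k\to\infty$, then (11) holds with $c=0$.*

None of these amplitude bounds changes the first two terms of (4) (see Section A2). So, for objects with many spikes and mean amplitude at most $\lambda$, the risk per spike to second order is $(\lambda-a)^2$ under direct observation and $\lambda(\lambda-a)$ under the worst design.

**3. Bayes risk and posterior entropy.** It suffices to consider finitely supported priors (see Section A1). Embed the observation in the process $Y_s=s\theta+W_s$, where $W$ is a standard Brownian motion, so that $Y=Y_1$. The endpoint $Y_s$ is sufficient for the path up to time $s$. Put

$$\hat\theta_s=E(\theta\mid Y_s),\qquad e_s=\theta-\hat\theta_s,\qquad r(s)=E|e_s|^2.$$

Let $M$ be a finitely valued variable such that $(\theta,M)$ is independent of $W$. Write $\hat\theta_s^M$, $e_s^M$ and $r(s\mid M)$ for the same quantities when $M$ is also observed. Denote entropy by $H$ and mutual information by $I$.

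The identity of Duncan (1970) and Guo, Shamai and Verdú (2005), with the chain rule, gives

$$2I(\theta;Y_t)=\int_0^tr(s)\,ds,\qquad 2I(M;Y_t)=\int_0^t[r(s)-r(s\mid M)]\,ds. \tag{12}$$

The last integrand equals $E|\hat\theta^M_s-\hat\theta_s|^2$. With $\|\cdot\|$ the Frobenius norm, we also have [Payaró and Palomar (2009)]

$$r'(s)=-E\|\operatorname{Cov}(\theta\mid Y_s)\|^2. \tag{13}$$

Finally, let $v_t=E|\hat\theta_t-E(\hat\theta_t\mid\theta)|^2$ be the average variance of the Bayes rule. For $s\le t$ (see Section A1),

$$r(s)-r(t)=E|\hat\theta_t-\hat\theta_s|^2\ge(1-s/t)\,v_t. \tag{14}$$

Both upper bounds use the same idea. If the risk is nearly extremal, then (12) forces $r$ to be nearly constant. By (14), the Bayes rule then has small variance, and so the log marginal likelihood ratio is nearly linear in the noise. A posterior probability cannot exceed 1, even when the noise is large. Its logarithm must therefore have a large negative mean, and this entropy is unavailable to the integrals in (12).

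**PROOF of Theorem 1.** The lower bound is proved in Section A2. For the upper bound, take a finite subset of $\Theta$. Dilation preserves the hypothesis, so choose the dilation and the prior that jointly maximize the Bayes risk. Call this risk $R=r(1)$. Then (see Section A1)

$$E(|e_1|^2\mid\theta)\le R,\qquad E\|\operatorname{Cov}(\theta\mid Y)\|^2=R. \tag{15}$$

Let $J=J(\theta)$ label a subspace containing $\theta$. Least squares shows that $r(s\mid J)\le d/s$. Fix $\sigma\in(\frac12,1)$ and put $\delta=r(\sigma)-R$. Constants in this proof depend only on $d$ and $\sigma$. Since $2H(J)\le\lambda^2$, restricting the second integral in (12) to $[\lambda^{-2},1]$ gives

$$\lambda^2\ge2H(J\mid Y)+(1-\lambda^{-2})R+(\sigma-\lambda^{-2})\delta-2d\log\lambda.$$

Hence

$$R+\sigma\delta+2H(J\mid Y)\le\lambda^2+O(\log\lambda). \tag{16}$$

By (6), we may assume that $R\ge\lambda^2-3\lambda a$. Then $\delta=O(\lambda a)$ and $\rho:=\sqrt R=\lambda+O(a)$.

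Let $u=E(e_1\mid\theta)$, and let $w=w(\theta)$ be a unit vector with $u=|u|w$. Define

$$D=\hat\theta_1-\hat\theta_\sigma,\qquad\zeta=e_\sigma-\rho w,\qquad\text{so that}\qquad e_1=\rho w+\zeta-D.$$

By (15), $|u|\le\rho$, and so $E(\rho-|u|)^2\le E(\rho^2-|u|^2)=v_1$. By (14), $v_1\le\delta/(1-\sigma)$. Writing $\zeta=D+(e_1-u)+(u-\rho w)$, we obtain

$$E|D|^2=\delta=O(\lambda a),\qquad E|\zeta|^2=O(\lambda a). \tag{17}$$

For fixed $\theta$, let $f(Z)\ge0$ be minus the logarithm of the posterior probability of the true label. Then $Ef=H(J\mid Y)$ and $\nabla f=\hat\theta_1-\hat\theta_1^J=e_1^J-e_1$. The variable $\xi=\langle w,Z\rangle$ is standard normal given $\theta$. For $z>0$, integration by parts in $\xi$ gives

$$0\le E[f\,\xi\,1\{\xi>z\}]=\phi(z)H(J\mid Y)+E[\langle w,\nabla f\rangle\,\psi(\xi)], \tag{18}$$

where

$$\psi(y)=\begin{cases}\phi(z)\Phi(y)/\phi(y),&y\le z,\\ 1-\phi(z)\widetilde\Phi(y)/\phi(y),&y>z.\end{cases}$$

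Monotonicity of Mills' ratio shows that $0\le\psi\le1$. The same integration by parts, with $\xi$ in place of $f$, shows that $E\psi=z\phi(z)+\widetilde\Phi(z)$.

Choose $z$ so that $\phi(z)=2/(\sigma\rho)$. This is the counterpart of the second equation in (5), and it gives $E\psi=O(a/\lambda)$. Section A3 shows that, for some $\gamma=\gamma(\sigma)>0$,

$$E[(|e_1^J|+|\zeta|)\psi]=O(\lambda^{-\gamma}),\qquad E[\langle w,D\rangle\psi]\le\delta/\rho+O(\lambda^{-\gamma}). \tag{19}$$

Substitute $\nabla f=e_1^J-\rho w-\zeta+D$ in (18), and multiply by $2/\phi(z)=\sigma\rho$. The result is

$$2H(J\mid Y)+\sigma\delta\ge2\rho\,[z+\widetilde\Phi(z)/\phi(z)]-O(\lambda^{1-\gamma}).$$

Here $z^2=a^2-\log8\pi+2\log\sigma+o(1)$ and $\widetilde\Phi(z)/\phi(z)\sim1/a$. Thus (16) yields

$$R\le\lambda^2-2\lambda a+(\log8\pi-2-2\log\sigma+o(1))\,\lambda/a.$$

Let $\sigma\uparrow1$ and use (6). □

**PROOF of Theorem 2.** Fix $\eta\in(0,1)$. The design is assembled from many copies of one small experiment, which depends on $\eta$ but not on $\varepsilon$.

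Section A4 constructs an exchangeable pair $(U,V)$ of finitely valued vectors in some $\mathbb R^q$, with $|U|=|V|=\ell$, that has the following property. Observe $G=U+V+Z$. Let $r_0$ be the Bayes risk for $U+V$, and put $I_1=I(U;G)$ and $T=I(U;V\mid G)$. Then $T>0$ and

$$r_0-4I_1\ge(1-\eta)T,\qquad\ell^2-2I_1\le(1+\eta)T. \tag{20}$$

Suppose first that $k$ is fixed. Let $N=\lfloor p/k\rfloor$ and

$$n_1=\Big\lfloor\frac{2(1-c)\lambda a}{(k-1)T}\Big\rfloor,\qquad\nu^2=\lambda^2-2(1+\eta)\lambda a-2(k-1)n_1I_1, \tag{21}$$

with $n_1=0$ if $k=1$. We form $k$ groups of $N$ vectors $y_{ij}$, where $i\le k$ and $j\le N$. The observation space has one *private* coordinate for each vector. For each pair of groups it also has $n_1$ copies of $\mathbb R^q$, called *cells*.

The vector $y_{ij}$ equals $\nu$ in its private coordinate. In each of the $(k-1)n_1$ cells belonging to group $i$, it equals one of the possible values of $U$. It vanishes elsewhere. By (20) and (21), all these vectors have the same squared length

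$$\nu^2+(k-1)n_1\ell^2\le\lambda^2-2(1+\eta)c\lambda a\le(\lambda-ca)^2.$$

Normalize them, and add $p-kN$ new orthonormal columns, to form $X$. Any sum of one vector $y_{ij}$ from each group then lies in $\Theta_k(X,\lambda-ca)$. Distinct columns have inner product $O(a/\lambda)$.

The cell entries are chosen at random. Draw $S=(S_1,\dots,S_k)$ uniformly from $\{1,\dots,N\}^k$. In each cell of the pair $\{i,i'\}$, let the entries of $y_{iS_i}$ and $y_{i'S_{i'}}$ be an independent copy of $(U,V)$. Let all other cell entries be independent copies of $U$. Put $\theta=\sum_iy_{iS_i}$, and write $\mathcal C$ for the array $(y_{ij})$.

For each value of $\mathcal C$, the conditional law of $\theta$ is a prior on $\Theta_k(X,\lambda-ca)$. The average of the corresponding Bayes risks is $r(1\mid\mathcal C)$. It is therefore enough to bound this quantity from below.

Let $Q_s$ be the law obtained from the marginal law of $Y_s$ by replacing the private coordinates with independent pure noise. The cells are independent under $Q_s$. Let $K(s)\ge0$ be the Kullback–Leibler divergence of the law of $Y_s$ given $\mathcal C$ from $Q_s$, averaged over $\mathcal C$. Let $I_0(s)$ be the information about $U+V$ in a single cell at time $s$. Then

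$$I(\theta;Y_s\mid\mathcal C)=\tfrac12sk\nu^2+\binom k2n_1I_0(s)-K(s). \tag{22}$$

Section A5 shows that

$$K(1+\lambda^{-1})\to0. \tag{23}$$

Since $r(s\mid\mathcal C)$ is nonincreasing, (12), (22) and (23) give

$$r(1\mid\mathcal C)\ge\lambda\int_1^{1+1/\lambda}r(s\mid\mathcal C)\,ds\ge k\nu^2+\binom k2n_1r_0-o(\lambda a).$$

By (21) and (20), the main term is

$$k\lambda^2-2(1+\eta)k\lambda a+\binom k2n_1(r_0-4I_1)\ge k[\lambda^2-(1+c+3\eta)\lambda a]-O(1).$$

All these estimates are uniform in $c$.

To obtain uniformity in $k$, let $k_0=\lceil\eta^{-2}\rceil$. The argument so far covers the finitely many $k<2k_0$. Any larger $k$ is a sum of integers in $[k_0,2k_0)$. Take the orthogonal direct sum of the corresponding designs, with the same $N$ and with $c$ replaced by $\max(c,\eta)$. Bayes risks add under the product prior, so the bound holds with $4\eta$ in place of $3\eta$. Letting $\eta\to0$ sufficiently slowly proves the theorem. □

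**PROOF of Theorem 3.** The statement about the identity is proved in Section A2. Put $L=k\tau$. Section A6 reduces (10) to the case $\max|\beta_j|\le\lambda^2\tau$. After adjoining the columns $-x_j$ and $k$ zero columns, we may suppose that there are at most $3p$ columns, that $\beta\ge0$ and that $\sum\beta_j=L$.

Fix a finitely supported prior on such $\beta$, with Bayes risk $R=r(1)$. Draw an index $J$ with $P(J=j\mid\beta)=\beta_j/L\le\lambda^2/k$. Then $\theta=L\,E(x_J\mid\beta)$. Define

$$f_s=\log\frac{\lambda^2/k}{P(J\mid Y_s)}\ge0,\qquad h=\log\frac{3p\lambda^2}{k}=\frac{\lambda^2}2+O(\log\lambda),$$

where $P(J\mid Y_s)$ is the posterior probability of the realized index. Since $H(J)\le\log3p$, we have $I(J;\beta)\le h$ and $I(J;Y_s)\le h-Ef_s$.

The innovation $\widetilde W_t=Y_t-\int_0^t\hat\theta_s\,ds$ is a standard Brownian motion [Liptser and Shiryaev (2001), Chapter 7]. It satisfies $E\langle\theta,\widetilde W_t\rangle=\int_0^tr(s)\,ds$. A law with mean $x$ has divergence at least $|x|^2/2t$ from $N(0,tI)$, so $E|E(\widetilde W_t\mid J)|^2\le2tI(J;Y_t)$. By the Cauchy–Schwarz inequality, for $t\le1$,

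$$tR\le\int_0^tr(s)\,ds=L\,E\langle x_J,\widetilde W_t\rangle\le L\,\{2t\,E|x_J|^2\,I(J;Y_t)\}^{1/2}. \tag{24}$$

We may assume that $R\ge L(\lambda-a)$. Let $t_0=1-1/\lambda$. Applying (24) at 1 and at $t_0$ gives

$$\int_0^1[r(s)-R]\,ds=O(k\lambda a),\qquad I(J;Y_1)-I(J;Y_{t_0})=O(\lambda a).$$

By (14) and (12), there is a $t\in[t_0,1]$ for which

$$v_t=O(k\lambda a),\qquad E|\Delta|^2=O(\lambda^2a),\qquad\text{where }\Delta=\hat\theta_t^J-\hat\theta_t. \tag{25}$$

Since $\Delta=E(e_t\mid J,Y_t)$, we also have $E\langle x_J,\Delta\rangle=r(t)/L\ge\lambda-a$.

Next we replace the active columns by nearly orthogonal vectors. Let $J'$ be a second copy of $J$. Section A7 produces an auxiliary variable $M$, with $M$, $J$ and $J'$ independent given $\beta$, and a vector $w=w(M,J)$ of length 0 or 1. With $w'=w(M,J')$, it satisfies

$$E|w-x_J|^2=O(a^{-2}),\qquad E\langle w,w'\rangle^2\le16a^2/k. \tag{26}$$

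By (25) and (26), $E\langle w,\Delta\rangle\ge(1-o(1))\lambda$.

Fix $\eta\in(0,1)$ and let $z=(1-\eta)a$. For a standard normal $\xi$, put

$$\omega(y)=\frac{(y-z)_+}{E(\xi-z)_+},\qquad z_1=E\,\xi\omega(\xi)\ge z,\qquad\chi(y)=\omega(y)-1-z_1y.$$

Then $\chi(\xi)$ is orthogonal to 1 and $\xi$, and $E\chi^2\le E\omega^2\sim2/\widetilde\Phi(z)=O(\lambda^{1-\eta})$. Testing the inequality $f_t\ge0$ against $\omega$ in the direction $w$ gives (see Section A8)

$$Ef_t\ge z_1\sqrt t\,E\langle w,\Delta\rangle-\{v_t\,E\chi^2\,E\langle w,w'\rangle^2\}^{1/2}. \tag{27}$$

The last term is $O(a^{3/2}\lambda^{1-\eta/2})$. Hence $Ef_t\ge(1-\eta-o(1))\lambda a$. Returning to (24),

$$R\le L\,\{2(h-Ef_t)/t\}^{1/2}\le L\,[\lambda-(1-\eta-o(1))a].$$

Since $\eta$ is arbitrary, (10) follows. □

**4. Discussion.** The second term of (4) can be read as a margin of $a$ standard deviations for each spike, at a total cost of $2k\lambda a$. Theorem 1 shows that one such margin, for the support as a whole, cannot be avoided. For fixed $k$ it costs $2\sqrt k\,\lambda a$. The designs of Theorem 2 pay the average of these two amounts.

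*Open questions.* For fixed $k\ge2$ and unrestricted amplitudes, Theorem 2 and Theorem 1 with $N=\binom pk$ give

$$(2\sqrt k-o(1))\,\lambda a\le k\lambda^2-\sup_X\mathcal R(\Theta_k(X))\le(k+\sqrt k+o(1))\,\lambda a.$$

We have not closed this gap. By (11), any harder example must use a mean amplitude above $\lambda-a/\sqrt k$. Also, Theorem 1 does not decide whether the simplex is exactly the hardest $N$-point set, and its error term is larger than that of Johnstone's Theorem 1.

*Related work.* The inequality $r(1)\le2I(\theta;Y)$ is a case of the Gaussian logarithmic Sobolev inequality. Eldan, Lehec and Shenfeld (2020) studied the deficit in that inequality along the same process. Our upper bounds play this deficit against the positivity of $f$.

The random index in Theorem 3 is Maurey's device [Pisier (1981)]. The sampling argument in Section A7 is in the spirit of Frieze, Kannan and Vempala (2004). Priors made of single spikes are standard; see Donoho and Johnstone (1994) and Zhang (2012).

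Selecting correlated words from independently drawn codebooks goes back to Marton (1979). Section A5 is a soft covering argument of the kind introduced by Wyner (1975) and Han and Verdú (1993). Reeves, Xu and Zadik (2019) and Han and Niles-Weed (2024) also derive lower bounds on Bayes risk from a small divergence. The ingredient specific to the present problem is the cancelling pair (20).

## APPENDIX

**A1. Finite priors, and proof of (14) and (15).** Suppose that every finite subset of $\Theta$ has minimax risk less than $C$, and fix $\theta_0\in\Theta$. For each $\theta$, consider the rules with risk at most $C$ at both $\theta_0$ and $\theta$. They form a bounded convex subset of $L^2(P_{\theta_0})$, which is closed by Fatou's lemma. These sets are weakly compact and have the finite intersection property. Hence $\mathcal R(\Theta)\le C$. On a finite set a least favorable prior exists, and its Bayes rule, being unique, is minimax.

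For a fixed finite set, $s\,r(s)$ is the Bayes risk after dilation by $\sqrt s$. It is jointly continuous in $s$ and the prior, and it tends to 0 uniformly as $s\to0$ or $s\to\infty$. So it has a joint maximizer, which we rescale to $s=1$. The prior is then least favorable, which gives the first part of (15). Stationarity gives $r(1)+r'(1)=0$, and (13) gives the second part.

The equality in (14) is orthogonality of martingale increments. Since $\hat\theta_s$ is a function of $(\theta,W_s)$,

$$E|\hat\theta_t-\hat\theta_s|^2\ge E|\hat\theta_t-E(\hat\theta_t\mid\theta,W_s)|^2\ge(1-s/t)v_t.$$

The last step holds because the maximal correlation between $W_s$ and $W_t$ is $\sqrt{s/t}$.

**A2. Orthogonal spikes.** Put the uniform prior on $\mu$ times the coordinate vectors of $\mathbb R^N$, where $\log N=\mu^2/2+\mu b$. By symmetry, suppose that the first coordinate is the true one. Let $L_j=\exp(\mu Y_j-\mu^2/2)$. The Bayes risk is $\mu^2E(1-L_1/\sum_jL_j)$. We have $L_1\le N$ exactly when $Z_1\le b$, and

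$$E[L_1/N;\,L_1\le N]=\int_0^\infty\exp(-\mu x)\,\phi(b-x)\,dx\le\frac{\phi(b)}{\mu-b}=O(\lambda^{-2}).$$

By a change of measure, for $j\ge2$ the variable $L_j1\{L_j\le N\}$ has mean $\Phi(b)$ and second moment $O(N\lambda^{-2})$. Chebyshev's inequality gives $P(\sum_{j\ge2}L_j<N/2)=O(\lambda^{-2})$. Therefore $E(L_1/\sum_jL_j)\le\widetilde\Phi(b)+O(\lambda^{-2})$, and the Bayes risk is at least $\mu^2\Phi(b)-O(1)$.

Using $k$ independent blocks of length $\lfloor p/k\rfloor$ gives the lower bound in (4). Applying the scalar minimax rule to each coordinate gives the upper bound $p\,m(k/p)$.

When $c=1$, the construction in Theorem 2 has no cells and its columns are orthonormal. So the identity has risk $k[\lambda^2-(2+o(1))\lambda a]$ already with amplitudes at most $\lambda-a$.

For the last claim of Theorem 3, apply this with $k'=\lfloor k\tau/(\lambda-a+1)\rfloor$ spikes. Since $k'\asymp k$, the values of $\lambda$ and $a$ change by $o(1)$, and the prior is supported on $\mathcal B(I,k\tau)$. Its Bayes risk is at least $k\tau[\lambda-a-o(a)]-O(\lambda^2)$. Finally, $\lambda^2=o(k\tau a)$ when $k\ge\lambda$.

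**A3. Proof of (19).** We use $\psi^2\le\psi$ and (17) throughout. First, $E|e_1^J|\psi\le(d\,E\psi)^{1/2}=O((a/\lambda)^{1/2})$.

Choose $\gamma>0$ with $\frac12+8\gamma<1/(1+\sigma)$. Nelson's (1973) inequality states that Gaussian smoothing with correlation $\sqrt\sigma$ is a contraction from $L^{1+\sigma}$ to $L^2$. Hence

$$\|E(\psi\mid\theta,W_\sigma)\|_2\le(E\psi)^{1/(1+\sigma)}=O(\lambda^{-1/2-8\gamma}).$$

Since $\zeta$ is a function of $(\theta,W_\sigma)$, it follows that $E|\zeta|\psi=O(\lambda^{-7\gamma})$. This proves the first part of (19).

For the second part, we divide the sample space into three events.

(i) Let $A_1=\{|\zeta|>\lambda^{1-2\gamma}\}$. Then $E[\psi;A_1]\le\lambda^{2\gamma-1}E|\zeta|\psi=O(\lambda^{-1-5\gamma})$, and so

$$E[|D|\psi;A_1]\le(\delta\,E[\psi;A_1])^{1/2}=O(\lambda^{-\gamma}).$$

(ii) Let $A_2=\{|D|\le\lambda^{3/4}\}\setminus A_1$. Then $E[|D|\psi;A_2]\le\lambda^{3/4}E\psi=O(a\lambda^{-1/4})$.

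(iii) On the remaining event $A_3$, use

$$\rho\langle w,D\rangle=|D|^2-\langle\zeta,D\rangle+\langle e_1,D\rangle.$$

After multiplication by $\psi$, the first term has expectation at most $\delta$. The second contributes at most $\lambda^{1-2\gamma}(\delta E\psi)^{1/2}=O(\lambda^{1-\gamma})$. For the third, condition on the observed path. Then $D$ is fixed, while $e_1$ has mean 0 and covariance $C=\operatorname{Cov}(\theta\mid Y)$. By Hölder's inequality and (15),

$$\begin{aligned}E[|\langle e_1,D\rangle|;\,|D|>\lambda^{3/4}]&\le E[\|C\|^{1/2}|D|;\,|D|>\lambda^{3/4}]\\&\le R^{1/4}(\delta\lambda^{-1/2})^{3/4}=O(a\lambda^{7/8}).\end{aligned}$$

Since $\gamma<1/8$, division by $\rho$ completes the proof.

**A4. The cancelling pair.** Let $U$ be uniform on the $2q$ vectors that equal $\pm\ell$ times a coordinate vector of $\mathbb R^q$. With probability

$$\alpha=\ell^2\exp(\ell^2)/q,$$

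let $V=-U$. Otherwise let $V$ be an independent copy of $U$. Take $\ell\ge2$, and then take $q$ sufficiently large in terms of $\ell$. The constants in the unsubscripted $O$ terms below are absolute.

For any finitely valued vector $\vartheta$, with independent copy $\vartheta'$, let $K_\vartheta(s)$ be the divergence of $\sqrt s\,\vartheta+Z$ from $Z$. By (12) and the $\chi^2$ bound,

$$K_\vartheta(s)=\frac s2E|\vartheta|^2-I(\vartheta;\sqrt s\,\vartheta+Z)=\frac12\int_0^sE|\hat\vartheta_t|^2dt\le E\exp(s\langle\vartheta,\vartheta'\rangle)-1. \tag{28}$$

Take $\vartheta=U+V$. The inner product $\langle\vartheta,\vartheta'\rangle$ is nonzero with probability at most $4/q$, and it exceeds $\ell^2$ with probability $O(q^{-2})$. Hence

$$K_\vartheta(1+\ell^{-2})\le4\exp(\ell^2+1)/q+O_\ell(q^{-2})=O(\alpha/\ell^2).$$

Since $E|\hat\vartheta_t|^2$ increases with $t$, we get $E|\hat\vartheta_1|^2=O(\alpha)$. Also $E|\vartheta|^2=2\ell^2(1-\alpha)$. Therefore

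$$r_0=2\ell^2(1-\alpha)+O(\alpha),\qquad I(U,V;G)=\ell^2(1-\alpha)+O(\alpha).$$

Next apply (28) to $V$, conditionally on $U$. Two conditionally independent copies of $V$ have positive inner product only when they are equal. This has probability at most $\alpha^2+1/q$. So the divergence at $s=1$ is at most $\exp(\ell^2)(\alpha^2+1/q)=O(\alpha)$. It follows that

$$I(V;G\mid U)=\tfrac12\ell^2+O(\alpha),\qquad I_1=\tfrac12\ell^2-\alpha\ell^2+O(\alpha).$$

Given $U$, the density of $V$ relative to its marginal law is $1-\alpha+2q\alpha$ at $-U$ and $1-\alpha$ elsewhere. Thus $I(U;V)=\alpha\ell^2+O(\alpha\log\ell)$. By the chain rule, $T=I(U;V)+I(V;G\mid U)-I_1$.

Each of $T$, $r_0-4I_1$ and $\ell^2-2I_1$ is therefore equal to $2\alpha\ell^2+O(\alpha\log\ell)$. Taking $\ell$ large gives (20).

**A5. Proof of (23).** Let $s=1+1/\lambda$. Introduce a reference law for $(\mathcal C,Y_s)$ under which all cell entries of $\mathcal C$ are independent copies of $U$, and $Y_s\sim Q_s$ independently of $\mathcal C$. By the chain rule, $K(s)$ is at most the divergence of the true joint law from this reference law. Thus

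$$K(s)\le E\log\Big\{N^{-k}\sum_{S'}\mathcal L(S')\Big\},$$

where $\mathcal L(S')$ is the likelihood ratio when the selected indices are $S'$.

The ratio $\mathcal L(S')$ is a product. Each selected private coordinate $y$ of $Y_s$ contributes $\exp(\nu y-s\nu^2/2)$. Each cell contributes the density of $(U,V,G_s)$ relative to the product of its three marginals, evaluated at the two selected entries and the cell observation $G_s$.

Condition on $S$, on the vectors $y_{iS_i}$, on their observed private coordinates, and on all cell observations. The remaining variables have their reference law. If $S'$ agrees with $S$ exactly on $A\subset\{1,\dots,k\}$, the conditional mean of $\mathcal L(S')$ is $\exp(\imath_A)$. Here $\imath_A$ is a sum of the following independent terms:

- for each $i\in A$, a variable with law $N(s\nu^2/2,s\nu^2)$;
- for each cell with exactly one group in $A$, the log density of $(U,G_s)$ relative to its marginals, with mean $I_1+o(1)$;
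- for each cell with both groups in $A$, the log density of $(U,V,G_s)$ relative to its marginals, with mean $2I_1+T+o(1)$.

There are at most $N^{k-|A|}$ such $S'$, and $\imath_\emptyset=0$. Jensen's inequality and subadditivity of $\log(1+x)$ give

$$K(s)\le\sum_{A\ne\emptyset}E\log\{1+\exp(\imath_A-|A|\log N)\}. \tag{29}$$

Let $l=|A|$. Counting cells,

$$E\imath_A=\tfrac l2\,[\nu^2+2(k-1)n_1I_1+(l-1)n_1T]+o(\lambda a).$$

By (21), with $(l-1)/(k-1)$ read as 0 when $k=1$,

$$l\log N-E\imath_A\ge l\lambda a\Big[1+\eta-(1-c)\frac{l-1}{k-1}-o(1)\Big]\ge(1+\eta-o(1))\sqrt l\,\lambda a.$$

The second inequality uses $c\ge k^{-1/2}$ and the convexity of $l^{-1/2}$ on $[1,k]$.

There are $O(\lambda a)$ cell terms. Each is bounded in absolute value by a constant times $1+|G_s|$, uniformly for $s\in[1,2]$. So for $\kappa=a/(\lambda\sqrt l)$, their centered sum has log moment generating function $O(\kappa^2\lambda a)=o(1)$. Hence

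$$\log E\exp\{\kappa(\imath_A-l\log N)\}\le-(1+\eta-o(1))a^2+\tfrac12a^2=-(1+2\eta-o(1))\log\lambda.$$

For $0<\kappa\le1$ and $x\ge0$ we have $\log(1+x)\le x^\kappa/\kappa$. Each of the finitely many terms in (29) therefore tends to 0.

**A6. Removing large coefficients.** Suppose that (10) is known under the constraint $\max|\beta_j|\le\lambda^2\tau$, and call the resulting bound $R_0=O(k\lambda^2)$. Take a prior on the whole $l_1$-ball, and let $M=\{j:|\beta_j|>\lambda^2\tau\}$. Then $|M|\le k/\lambda^2$, so

$$H(M)\le k\lambda^{-2}\log(3p\lambda^2/k)=O(k).$$

Given $M$, estimate the component of $\theta$ in the span of $\{x_j:j\in M\}$ by least squares. Let $\Pi$ project onto the orthogonal complement of this span. For $s\le1$, estimating $\sqrt s\,\Pi\theta$ from $\Pi Y_s/\sqrt s$ is a constrained problem with design $\sqrt s\,\Pi X$. Hence $r(s\mid M)\le(R_0+k)/s$. Restricting (12) to $[1-1/\lambda,1]$ gives

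$$r(1)\le\frac{R_0+k}{1-1/\lambda}+2\lambda H(M)=R_0+O(k\lambda).$$

The error is $o(k\tau a)$, as required.

**A7. Proof of (26).** Given $\beta$, draw further independent copies $J_1,J_2,\dots$ of $J$. Let $\Pi_i$ project onto the orthogonal complement of $x_{J_1},\dots,x_{J_i}$. Since the columns have length at most 1,

$$E|\Pi_ix_J|^2-E|\Pi_{i+1}x_J|^2\ge E\langle\Pi_ix_J,\Pi_ix_{J'}\rangle^2.$$

The left sides sum to at most 1. So for some $i$ with $0\le i\le k/a^2$, the right side is at most $a^2/k$. Fix this $i$, and put $M=(J_1,\dots,J_i)$ and $\Pi=\Pi_i$. By conditional independence,

$$I(M;Y)\le I(M;\beta)\le ih=O(k\lambda^2/a^2).$$

Let $\tilde r(s)$ be the Bayes risk for $\Pi\theta$ given $(M,\Pi Y_s)$. As in Section A6, $r(s\mid M)\le i/s+\tilde r(s)$. Apply (24) conditionally on $M$, with the columns $\Pi x_j$. The information about $J$ is still at most $h$, so

$$\int_0^1\tilde r(s)\,ds\le L\,(2h\,E|\Pi x_J|^2)^{1/2}.$$

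Now restrict (12) to $[1/\lambda,1]$. This gives

$$(1-1/\lambda)R\le2ih+i\log\lambda+L\,(2h\,E|\Pi x_J|^2)^{1/2}.$$

Since $R\ge L(\lambda-a)$, it follows that $E|\Pi x_J|^2\ge1-O(a^{-2})$.

Set $w=\Pi x_J/|\Pi x_J|$ if $|\Pi x_J|\ge\frac12$, and $w=0$ otherwise. In both cases $|w-x_J|^2\le2(1-|\Pi x_J|^2)$. Also $\langle w,w'\rangle^2\le16\langle\Pi x_J,\Pi x_{J'}\rangle^2$. This proves (26).

**A8. Proof of (27).** Define

$$\Lambda(y)=\log E\exp(\langle\theta,y\rangle-t|\theta|^2/2),$$

and define $\Lambda_j$ in the same way with the factor $1\{J=j\}$ inside the expectation. These functions are convex and Lipschitz. At $Y_t$, the gradients of $\Lambda$ and $\Lambda_J$ are $\hat\theta_t$ and $\hat\theta_t^J$, and

$$f_t=\log(\lambda^2/k)+\Lambda(Y_t)-\Lambda_J(Y_t).$$

Condition on $(\beta,M,J)$, and write $E_0$ for expectation over the noise. Suppose that $w\ne0$, and let $\xi=\langle w,W_t\rangle/\sqrt t$. Since $f_t\,\omega(\xi)\ge0$, Gaussian integration by parts gives

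$$0\le E_0f_t-z_1\sqrt t\,E_0\langle w,\Delta\rangle+E_0[\chi(\xi)\Lambda(Y_t)]-E_0[\chi(\xi)\Lambda_J(Y_t)]. \tag{30}$$

The function $\chi$ is convex, nonzero and orthogonal to affine functions. It is therefore negative on a bounded interval and nonnegative outside it. The function $y\mapsto E_0[\Lambda_J(Y_t)\mid\xi=y]$ is also convex. After we subtract the affine function that agrees with it at the endpoints of that interval, its product with $\chi$ is nonnegative. Hence $E_0[\chi(\xi)\Lambda_J(Y_t)]\ge0$, and the last term of (30) may be dropped. If $w=0$, the resulting inequality holds trivially with $\chi(\xi)$ read as 0.

Average over $J$ given $(\beta,M)$, and let $\bar\chi$ be the corresponding average of $\chi(\xi)$. It is orthogonal to all affine functions of $W_t$. The Hermite expansion of $\chi$ starts at degree 2, so Mehler's formula gives

$$E\bar\chi^2\le E\chi^2\cdot E\langle w,w'\rangle^2.$$

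By the Gaussian Poincaré inequality, the variance of $\Lambda(Y_t)-\langle E(\hat\theta_t\mid\theta),W_t\rangle$ given $\beta$ has mean at most $tv_t$. The Cauchy–Schwarz inequality now yields $E[\bar\chi\Lambda(Y_t)]\le(v_t\,E\bar\chi^2)^{1/2}$, which proves (27).
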